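# The exact power limit of view-wise preprocessing in Gaussian two-view association testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Devariation tests the association between two data views by transforming each view separately and then applying the RV test. We determine how much power any method of this form can have. We work in the Gaussian JIVE model with fixed ranks, fixed joint signal strength, uniformly distributed joint loadings, and dimension-to-sample ratios with limits in $(0,1]$. Let $r$ be the joint rank, and let $a,b$ be the joint signal strengths in the two views, scaled so that $1$ is the single-view spectral threshold. For $a,b<1$, we prove that a level-$\alpha$ permutation test based on a U-statistic of fixed order $d$ has asymptotic power at most

$$
1-\Phi\Bigg(z_{1-\alpha}-r\Big(\sum_{k=1}^{\lfloor d/2\rfloor}\frac{\kappa^k}{2k}\Big)^{1/2}\Bigg),\qquad \kappa=\frac{ab}{(1-a)(1-b)},
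$$

even if its kernel is learned in an arbitrary way from the unpaired samples. The case $d=2$ covers the RV, distance correlation and HSIC tests after any view-wise preprocessing. The bound is attained when the variances and ranks are known and each individual variance is bounded or tends to infinity. In that setting, if $\max(a,b)<1\le a+b$, a consistent permutation test exists, but no test of fixed order is consistent.

## 1 Introduction

Many studies measure two high-dimensional views on the same subjects and ask whether the views are associated. The usual tests compute a similarity matrix within each view and compare the two matrices. The RV coefficient (Robert and Escoufier, 1976), distance correlation (Székely et al., 2007) and the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2005) all have this form.

Their power depends on the similarity matrices. Pan, He and Park (2026) showed that the RV test can lose all power under strong within-view factors in the JIVE model of Lock et al. (2013). Their remedy, devariation, clips the singular values of each view before testing. They left open whether data-driven thresholds would do better, and how the adjustment works with distance correlation or HSIC. Both questions lead to a broader one: what is the largest power that separate processing of the views can deliver?

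Existing theory treats either particular kernels or unrestricted tests. Han and Shen (2021) obtained the high-dimensional power of distance correlation for a class of smooth radial kernels. They and Ramdas et al. (2016) also proved minimax separation rates. In a rank-one two-view model with a pure-noise null, Li (2025) and Du, Hu and Lepsveridze (2026) located the detection threshold, which is $a+b=1$ in our notation. These results do not say whether a learned kernel can reach that threshold. Lower bounds against polynomial tests (Diakonikolas et al., 2025; Hsieh et al., 2026) do not decide this either, because preprocessing need not be polynomial in the data.

This paper classifies tests by their degree in the *pairing* of the subjects, and leaves their dependence on each view unrestricted. In the Gaussian JIVE model specified in Assumption 1, the results have three features.

1. *Generality.* When both views are below their spectral thresholds, one bound covers all measurable preprocessing rules and kernels, with no moment or smoothness condition.
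2. *Sharpness.* With known variances and ranks, and individual variances that are bounded or tend to infinity, the bound is attained at every fixed order. At order two, a preprocessed RV test attains it.
3. *A different threshold.* Under the same conditions, tests of fixed order can be consistent exactly when $\max(a,b)\ge1$. Tests of growing order are already consistent when $a+b\ge1$.

Section 2 defines the tests and Section 3 states the results. Section 4 evaluates the bounds, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

We write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}$ for its $(1-\alpha)$-quantile, with $\alpha\in(0,1)$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Constants $C$ do not depend on $n$ and may change between lines.

## 2 Method

### 2.1 Setup

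The views $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ follow the JIVE model

$$
X=S_JL_{J_X}^\top+S_{I_X}L_{I_X}^\top+E_X,\qquad 
Y=S_JL_{J_Y}^\top+S_{I_Y}L_{I_Y}^\top+E_Y. \tag{1}
$$

The score matrices $S_J,S_{I_X},S_{I_Y}$ have $r,r_{I_X},r_{I_Y}$ columns. The entries of $S_J,S_{I_X},S_{I_Y},E_X,E_Y$ are independent centered normal variables with respective variances $\sigma_J^2,\sigma_{I_X}^2,\sigma_{I_Y}^2,\tau_X^2,\tau_Y^2$. Within each view, all loading vectors are orthonormal. Put $\theta_X=\sigma_J^2/\tau_X^2$ and $\theta_Y=\sigma_J^2/\tau_Y^2$.

### 2.2 The RV test and tests of bounded order

Draw a uniform permutation matrix $\Pi$ independently of the data, and write $Y=\Pi Y^\circ$. Then $(X,Y^\circ)$ contains the two unpaired samples, and $\Pi$ records their pairing.

**Definition 1.** A *statistic of order $d$* is a polynomial of degree at most $d$ in the entries of $\Pi$. Its coefficients may be any measurable functions of $(X,Y^\circ)$ and of independent auxiliary randomness. A *test of order $d$* is a Boolean function of the signs of $k$ such statistics, where $k$ does not depend on $n$.

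Let $F_X=F_X(X)$ and $F_Y=F_Y(Y)$ be $n\times n$ similarity matrices, computed by any rules that commute with relabeling the subjects. Then

$$
\operatorname{tr}(F_XF_Y)=\operatorname{tr}\{F_X(X)\,\Pi F_Y(Y^\circ)\Pi^\top\}
$$

has order two. Its permutation critical value depends only on $(X,Y^\circ)$, so the permutation test also has order two. This includes devariation with any thresholds chosen from the separate views, followed by RV, distance correlation or HSIC.

In the same way, a U-statistic involving $d$ subjects at a time has order $d$, even if its kernel is learned from both unpaired samples. Taking the smallest permutation $p$-value among a fixed number of such statistics also gives a test of order $d$.

### 2.3 Tests that attain the limit

Rescale the views so that $\tau_X=\tau_Y=1$. If $\sigma_{I_X}\to\infty$, first replace $X$ by

$$
N+(I-\widehat P)(X-N)(I-\widehat Q). \tag{2}
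$$

Here $\widehat P,\widehat Q$ project onto the leading $r_{I_X}$ left and right singular vectors of $X$, and $N$ is fresh standard Gaussian noise. Treat $Y$ likewise. Like devariation, this step suppresses the dominant individual structure.

For a polynomial $F$ in the data, let ${:}F{:}=e^{-\nabla^2/2}F$ be its Wick ordering, where $\nabla^2$ is the Laplacian in all data entries. For a symmetric $2n\times2n$ matrix $\Gamma$, define

$$
C_k(\Gamma)={:}\operatorname{tr}(\Gamma W)^k{:},\qquad W=\operatorname{diag}(XX^\top/p,\;YY^\top/q).
$$

For a permutation matrix $\Pi$, put

$$
\Gamma_\Pi(x,y,t)=\begin{pmatrix}x\theta_XI&t\sqrt{\theta_X\theta_Y}\,\Pi\\ t\sqrt{\theta_X\theta_Y}\,\Pi^\top&y\theta_YI\end{pmatrix}.
$$

Let $T_{ijl}(\Pi)$ be the coefficient of $x^iy^jt^l$ in $\frac r{2k}C_k(\Gamma_\Pi(x,y,t))$, where $k=i+j+l$. Set

$$
T_{d,K}(\Pi)=\sum_{0\le i,j\le K}\ \sum_{1\le l\le d}T_{ijl}(\Pi). \tag{3}
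$$

The test rejects when $T_{d,K}(I)$ exceeds the $(1-\alpha)$-quantile of $T_{d,K}(\Pi)$ over all permutations. Since $T_{d,K}(\Pi)$ equals $T_{d,K}(I)$ computed from $(X,\Pi Y)$, this is a level-$\alpha$ permutation test of order $d$.

At order two,

$$
T_{2,K}(I)=\frac r2\operatorname{tr}(F_XF_Y),\qquad F_X=\sum_{i=1}^{K+1}\theta_X^i\,{:}(XX^\top/p)^i{:},
$$

with $F_Y$ defined likewise. Adding multiples of the identity to $F_X$ and $F_Y$ does not change the test. We may therefore make both positive semidefinite and use their square roots as the inputs of an ordinary RV test.

## 3 Theory

We consider three scenarios: both views are below their spectral thresholds; one view reaches its threshold; and both are below, but their combined signal is strong. The third is a subcase of the first.

**Technical set-up.**

**Assumption 1.** Model (1) holds, and:

1. $p/n\to c_X\in(0,1]$ and $q/n\to c_Y\in(0,1]$.
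2. The ranks are fixed, with $r\ge1$, and $\sigma_J,\tau_X,\tau_Y$ are fixed and positive. The sequences $\sigma_{I_X},\sigma_{I_Y}$ are arbitrary.
3. The individual loadings are deterministic. The joint loadings of the two views are independent uniform orthonormal frames orthogonal to them.

Let $\mathbb P_1$ be the resulting law of $(X,Y)$, and let $\mathbb P_0$ be the product of its two marginals. Every level-$\alpha$ permutation test has level $\alpha$ under $\mathbb P_0$. Define

$$
a=\theta_X^2/c_X,\qquad b=\theta_Y^2/c_Y.
$$

The value $a=1$ is the usual threshold for the joint factors to produce outlying eigenvalues in $X$. The constructions, but not the bound in Theorem 1, need one more assumption.

**Assumption 2.** The variances and ranks are known. Each of $\sigma_{I_X},\sigma_{I_Y}$ is bounded or tends to infinity.

### 3.1 Scenario 1: both views below threshold

For $a,b<1$, let

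$$
\kappa=\frac{ab}{(1-a)(1-b)},\qquad \Delta_d^2=\frac{r^2}2\sum_{k=1}^{\lfloor d/2\rfloor}\frac{\kappa^k}k,\qquad \beta_d=1-\Phi(z_{1-\alpha}-\Delta_d).
$$

**Theorem 1.** *Suppose that Assumption 1 holds and $a,b<1$. Fix $d\ge1$. Every sequence of tests $\phi_n$ of order $d$ with $\limsup\mathbb E_0\phi_n\le\alpha$ satisfies*

$$
\limsup_{n\to\infty}\mathbb E_1\phi_n\le\beta_d .
$$

*The tests may use the variances, the ranks and the individual loadings.*

The theorem bounds the power averaged over the joint loadings, and hence the worst-case power. For tests invariant under rotations of the features in each view, it bounds the power at every choice of loadings.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $a,b<1$. Fix $d\ge2$. If $K_n\to\infty$ sufficiently slowly, the power of the test based on $T_{d,K_n}$ converges to $\beta_d$.*

Thus $\beta_2=1-\Phi(z_{1-\alpha}-r\sqrt{\kappa/2})$ is the exact limit of view-wise preprocessing followed by the RV test. Once the preprocessing is optimal, replacing RV by distance correlation or HSIC cannot improve asymptotic power.

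**Remark 1.** The power formula in Theorem 2 of Pan et al. contains terms linear in $\sigma_J^2$ and can exceed $\beta_2$ for weak signals. That formula uses a constant critical value calibrated at $\sigma_J=0$. Such a test also responds to the increased marginal variances, so it need not keep its level under $\mathbb P_0$. Theorem 1 applies to the permutation implementation described in their paper.

### 3.2 Scenario 2: one view reaches its threshold

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $\max(a,b)\ge1$. If $K_n\to\infty$ sufficiently slowly, the preprocessed RV test based on $T_{2,K_n}$ has power tending to one.*

The signal in the other view may be any fixed positive value.

### 3.3 Scenario 3: strong combined signal in two weak views

When $a,b<1$, the inequalities $\kappa\ge1$ and $a+b\ge1$ are equivalent. In that case $\beta_d<1$ for every $d$, while $\beta_d\to1$ as $d\to\infty$.

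**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $\max(a,b)<1\le a+b$. There are $d_n,K_n\to\infty$ such that the permutation test based on $T_{d_n,K_n}$ has power tending to one. Every sequence of level-$\alpha$ permutation tests of fixed order has asymptotic power bounded away from one.*

**Theoretical novelty.** In Scenario 3, $\mathbb P_0$ and $\mathbb P_1$ are asymptotically singular, so Theorem 1 cannot come from a bound on their likelihood ratio. The statistics need not have bounded standardized moments or limiting distributions either. We divide the subjects into blocks and analyze the likelihood only when a few blocks are correctly paired. A degree-reduction argument shows that these partial experiments control every test of order $d$ on the full sample. As a result, $\Delta_d^2$ is the degree-$d$ Taylor polynomial of $-\frac{r^2}2\log(1-\kappa t^2)$ evaluated at $t=1$, even when the full series diverges there.

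## 4 Numerical illustration

The table evaluates the limiting formulas for $r=1$ and $\alpha=0.05$. The unadjusted permutation RV test is the case $d=2$, $K=0$. When the individual variances are bounded, its limiting power is $1-\Phi(z_{1-\alpha}-r\sqrt{ab/2})$; see Section A.6.

| $a=b$ | $\kappa$ | Unadjusted RV | $\beta_2$ | $\beta_4$ | $\beta_6$ | $\lim_d\beta_d$ |
|---|---|---|---|---|---|---|
| 0.3 | 0.18 | 0.08 | 0.09 | 0.09 | 0.09 | 0.09 |
| 0.5 | 1 | 0.10 | 0.17 | 0.22 | 0.25 | 1 |
| 0.6 | 2.25 | 0.11 | 0.28 | 0.46 | 0.67 | 1 |
| 0.8 | 16 | 0.14 | 0.88 | 1.00 | 1.00 | 1 |

Near the single-view thresholds, preprocessing can give a large gain. At $a=b=0.5$, however, no preprocessing lifts RV, distance correlation or HSIC above 18% power, although power one is attainable.

## 5 Discussion

In the model studied here, better tuning and richer kernels can improve the permutation version of devariation only up to $\beta_2$. Further gains require more use of the pairing, for example through statistics of higher order or eigenvalues of a matrix built from both views.

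The results assume Gaussian data and a fixed order $d$, and they give no convergence rate. Theorem 1 does not cover kernels trained on correctly paired subjects, apart from the finite combinations allowed in Definition 1. The attaining tests use known variances and ranks and a slowly increasing truncation level. They establish sharpness, and we make no claim about their finite-sample performance.

## Supplementary Material

Sections A.1–A.4 assume $\tau_X=\tau_Y=1$ and no individual structure. Write $D=(X_1,X_2)$ for the two data matrices, with dimensions $p_1,p_2$, signal parameters $\theta_1,\theta_2$ and joint loadings $U=(U_1,U_2)$.

### A.1 A central limit theorem for traces

Let $\mathbb Q$ be the law of pure standard Gaussian noise. For symmetric $\Gamma\succ-I$ with $n\times n$ blocks $\Gamma_{st}$, let $\mathbb Q_{\Gamma,U}$ be the centered Gaussian law with

$$
\mathbb E\,(X_s)_{i\mu}(X_t)_{j\nu}=\delta_{st}\delta_{ij}\delta_{\mu\nu}+(\Gamma_{st})_{ij}(U_sU_t^\top)_{\mu\nu}. \tag{A.1}
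$$

Define the $2\times2$ matrix $B(\Gamma,\Gamma')$ by $B(\Gamma,\Gamma')_{st}=\langle\Gamma_{st},\Gamma'_{st}\rangle/\sqrt{p_sp_t}$.

**Lemma 1.** *Let $\Gamma^*\succ-I$ and finitely many $\Gamma^i$ be symmetric with bounded norms. Suppose that $B(\Gamma^i,\Gamma^j)\to B^{ij}$ and $B(\Gamma^i,\Gamma^*)\to B^{i*}$. Under $\mathbb Q_{\Gamma^*,U}$, any finite family of the $C_k(\Gamma^i)$ has a Gaussian limit. The means are $r\operatorname{tr}(B^{i*})^k$, and the covariance of $C_k(\Gamma^i)$ and $C_l(\Gamma^j)$ is $2k\delta_{kl}\operatorname{tr}(B^{ij})^k$.*

*Proof.* We use the standard genus expansion. Consider a joint cumulant of $j$ traces containing $e$ factors $W$ in total. By Wick's formula, it is a sum over connected pairings of the $2e$ data factors. Each pair is a noise edge or a signal edge, according to the two terms in (A.1). Wick ordering removes noise edges within a single trace.

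A pairing is a connected, possibly nonorientable ribbon graph with $j$ vertices and $e$ edges, so it has at most $2-j+e$ faces. Each face is a loop of row indices or of column indices. A row face contributes $O(n)$. A column face contributes $O(n)$, and only $O(1)$ if it meets a signal edge. The normalization is $O(n^{-e})$. Hence a pairing contributes $O(n^{2-j})$, and $O(n^{1-j})$ if it has a signal edge. Cumulants of order at least three therefore vanish in the limit.

For $j=2$, only noise edges between the two traces survive, which forces $k=l$. A leading term has $2k$ faces, and every face uses at least two of the $4k$ corners. Each face must then use exactly two. This leaves the $2k$ rotations and reflections that preserve row and column corners. Each contributes $\operatorname{tr}B(\Gamma^i,\Gamma^{i'})^k$, where $\Gamma^i,\Gamma^{i'}$ are the matrices in the two traces.

For $j=1$, all edges are signal edges, and a leading term needs $k$ row faces. The two factors adjacent to each $\Gamma^i$ must then be paired. There is one column face, contributing $r$, and the term equals $r\operatorname{tr}B(\Gamma^i,\Gamma^*)^k$. ∎

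### A.2 Likelihoods for partially paired samples

Assume $a,b<1$ until Section A.6. Divide $\{1,\dots,n\}$ into a fixed number $m$ of blocks whose sizes differ by at most one. A *copy* $v$ is a label attached to a block, together with a uniform permutation $\pi_v$ of that block. Extend $\mathbb P_0$ to include $U$ and any finite number of copies, with the copies independent of each other and of $(U,D)$.

Let $\rho^2=\theta_1\theta_2/\{(1+\theta_1)(1+\theta_2)\}$, with $\rho>0$. Let $\mathsf M$ be the density of two standard normal vectors in $\mathbb R^r$ with cross-covariance $\rho I$, relative to independent ones. Write $x_{s,i}$ for row $i$ of $X_sU_s/\sqrt{1+\theta_s}$, and put

$$
M_v=\prod_{i\text{ in the block of }v}\mathsf M(x_{1,i},x_{2,\pi_v(i)}),\qquad \overline M_v=\mathbb E_vM_v .
$$

Here $\mathbb E_v$ averages over $\pi_v$ alone. For a set $S$ with at most two copies per block, define the finite measure

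$$
d\mathbb P_S=\prod_{v\in S}M_v\,d\mathbb P_0,
$$

and let $z_S$ be its total mass.

One copy joins the rows of its block in pairs. Two copies join them in cycles. On a cycle with $2l$ vertices, the Gaussian integral is $(1-\rho^{2l})^{-r}$. The normalized measure is a circular autoregression, with covariance $(\rho^j+\rho^{2l-j})/(1-\rho^{2l})$ at distance $j$.

To record this, let

$$
\zeta(\sigma)=\prod_{\text{cycles }c\text{ of }\sigma}(1-\rho^{2|c|})^{-r}.
$$

Set $\zeta_A=\zeta(\pi_v^{-1}\pi_{v'})$ if $A=\{v,v'\}$ consists of two copies of one block, and $\zeta_A=1$ otherwise. Let $J_v$ be the $2n\times2n$ adjacency matrix of the matching $\pi_v$. Given $U$ and the copies, the measure on $D$ is $\big(\prod_{A\subseteq S}\zeta_A\big)\mathbb Q_{\Gamma_S,U}$, where

$$
I+\Gamma_S=\Theta\Big(I+\sum_{l\ge1}\rho^l\sum_{\substack{v_1,\dots,v_l\in S\\ v_i\ne v_{i+1}}}J_{v_1}\cdots J_{v_l}\Big)\Theta \tag{A.2}
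$$

and $\Theta=\operatorname{diag}(\sqrt{1+\theta_1}\,I,\sqrt{1+\theta_2}\,I)$. The norms of $I+\Gamma_S$ and its inverse are bounded independently of $n$ and $m$.

The cycle counts $N_l$ of a uniform permutation satisfy $\mathbb E\prod_l\binom{N_l}{j_l}\le\prod_l(l^{j_l}j_l!)^{-1}$. Consequently, for every fixed $j\ge1$,

$$
\mathbb E\zeta^j\le\exp\sum_{l\ge1}\frac{(1-\rho^{2l})^{-jr}-1}{l}<\infty. \tag{A.3}
$$

In particular, $z_S$ and $\mathbb E_0\overline M_v^2=\mathbb E\zeta$ are bounded. The latter bound is familiar from the broken-sample problem (Bai and Hsing, 2005).

A fixed nonempty word in the $J_v$, with consecutive letters distinct, fixes a given vertex with probability $O(1/n)$. This follows by exposing its path one step at a time. Distinct words in (A.2) thus have inner product $o_P(n)$. Summing the geometric series gives

$$
B(\Gamma_S,\Gamma_{S'})\to B_{S\cap S'}\quad\text{in probability}, \tag{A.4}
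$$

where the limit is deterministic and depends only on $S\cap S'$. If $S$ has at most one copy per block, then

$$
B_S=\begin{pmatrix}a&t\sqrt{ab}\\ t\sqrt{ab}&b\end{pmatrix},\qquad t=|S|/m. \tag{A.5}
$$

Call $S$ *small* if it meets at most $d$ blocks and has at most two copies in each. For small $S$, we have $B_S=\operatorname{diag}(a,b)+O(1/m)$. Hence $\|B_S\|<1$ for large $m$, and we define

$$
V_S=-\frac{r^2}2\log\det(I-B_S).
$$

Let $H$ contain at most one copy from each block that does not meet $S$, and no others. Put

$$
\Lambda_{S,H}=\mathbb E_{U,\pi_H}\frac{d\mathbb Q_{\Gamma_{S\cup H},U}}{d\mathbb Q},\qquad \Lambda_S=\Lambda_{S,\varnothing}.
$$

For small $A$, define

$$
G_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\log\Lambda_S,\qquad 
\gamma_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}V_S .
$$

Note that $G_A$ is a function of $(D,\pi_A)$ only.

**Lemma 2.** *For every sufficiently large fixed $m$, the following hold.*

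1. *For $S,H$ as above, $\mathbb E_{\mathbb Q}|\Lambda_{S,H}-\Lambda_S|\to0$, where the expectation also averages over the copies.*
2. *Under $\mathbb P_0$ and given the copies, the $G_A$ for finitely many distinct nonempty small sets converge in law, in probability, to independent $\mathcal N(-\gamma_A/2,\gamma_A)$ variables.*

*Proof.* We combine a truncated second moment, as in Perry et al. (2018), with the second-moment matching argument of Janson (1995). By passing to subsequences, we may fix the copies outside $H$ along a sequence for which the relevant limits in (A.4) hold.

*Truncation.* We can write $\Lambda_{S,H}=\mathbb E_U[\ell_U^{\rm in}\ell_U^{\rm out}\overline M_H]$. Here $\ell_U^{\rm in}$ is the density ratio for the blocks meeting $S$, $\ell_U^{\rm out}$ is the density ratio of independent views on the other blocks, and $\overline M_H=\prod_{v\in H}\overline M_v$.

Define $\widetilde\Lambda$ by inserting the indicators of $\ell_U^{\rm in}\le e^{C_0n/m}$ and $\overline M_H\le\lambda$. The logarithm of $\ell_U^{\rm in}$ is $O(n/m)$ plus a bounded quadratic form in $O(n/m)$ Gaussian coordinates. Under the model, the first event therefore has probability tending to one for some $C_0$ independent of $m$. The second fails with probability at most $\mathbb E_0\overline M_H^2/\lambda\le C^m/\lambda$.

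*Second moment.* For independent $U,U'$, put $R_s=U_s^\top U'_s$ and $|R|^2=\|R_1\|_F^2+\|R_2\|_F^2$. Let $\mathcal R=\operatorname{diag}(I_n\otimes R_1,I_n\otimes R_2)$. Gaussian integration gives

$$
\mathbb E_{\mathbb Q}\Big[\frac{d\mathbb Q_{\Gamma,U}}{d\mathbb Q}\frac{d\mathbb Q_{\Gamma',U'}}{d\mathbb Q}\Big]
=\det\{I-(\Gamma\otimes I_r)\mathcal R(\Gamma'\otimes I_r)\mathcal R^\top\}^{-1/2}. \tag{A.6}
$$

For matrices of the form (A.2), the integral is finite when $|R|\le\varepsilon_0$, with $\varepsilon_0>0$ independent of $m$. Indeed, $I-(I+\Gamma)^{-1}\preceq(1-\delta)I$ for a fixed $\delta>0$, and the projections onto the two loading spaces have a sum of norm at most $1+|R|$.

First consider $|R|\le h/\sqrt n$, with $h$ fixed. Drop the indicators and apply (A.6) to $\Gamma_{S\cup H}$ and $\Gamma_{S\cup H'}$, where $H'$ duplicates $H$ independently. By (A.4), the logarithm is bounded and equals

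$$
\tfrac12\sum_{s,t}(B_S)_{st}\langle\sqrt{p_s}R_s,\sqrt{p_t}R_t\rangle+o_P(1).
$$

The matrices $\sqrt{p_s}R_s$ converge to independent standard Gaussian matrices. This region therefore contributes at most $e^{V_S}+o(1)$ to $\mathbb E_{\mathbb Q}\widetilde\Lambda^2$.

On the remaining region, bound each $\overline M_H$ by $\lambda$. The outer blocks contribute at most $\prod_s\det(I-\theta_s^2R_sR_s^\top)^{-n/2}$; the integrals are finite because $\theta_s^2<c_s\le1$. The density of $R_s$, a corner of a Haar orthogonal matrix, is at most

$$
Cn^{r^2/2}\det(I-R_sR_s^\top)^{(p_s-2r-1)/2}.
$$

For $c'\in(\theta_s^2,c_s)$ and $x\in[0,1]$,

$$
(1-x)^{c'}\le1-c'x\le(1-\theta_s^2x)e^{-(c'-\theta_s^2)x}.
$$

The outer contribution times the density of $(R_1,R_2)$ is thus at most $Cn^{r^2}e^{-2\varepsilon n|R|^2}$, with $\varepsilon>0$ independent of $m$.

The inner blocks contribute at most $e^{C_1(n/m)|R|^2}$, with $C_1$ independent of $m$. This follows from (A.6) when $|R|\le\varepsilon_0$, after decreasing $\varepsilon_0$ if necessary, and from the truncation otherwise. For $m\ge C_1/\varepsilon$, the remaining region contributes at most $C\lambda^2\int_{|x|>h}e^{-\varepsilon|x|^2}dx$, which vanishes as $h\to\infty$. Taking $\lambda=\lambda_n\to\infty$ slowly, we obtain

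$$
\mathbb E_{\mathbb Q}|\Lambda_{S,H}-\widetilde\Lambda|\to0,\qquad \limsup\mathbb E_{\mathbb Q}\widetilde\Lambda^2\le e^{V_S}.
$$

*Identification.* Put

$$
V_{S,K}=\sum_{k\le K}\frac{r^2}{2k}\operatorname{tr}B_S^k,\qquad 
\Psi_{S,K}=\sum_{k\le K}\frac r{2k}C_k(\Gamma_S)-\frac{V_{S,K}}2 .
$$

By Lemma 1 and (A.4), $\Psi_{S,K}$ converges to $\mathcal N(-V_{S,K}/2,V_{S,K})$ under $\mathbb Q$. Under $\Lambda_{S,H}\,d\mathbb Q$, it converges to $\mathcal N(V_{S,K}/2,V_{S,K})$. Expanding the square gives

$$
\limsup_{h\to\infty}\limsup_{n\to\infty}\mathbb E_{\mathbb Q}\big(\widetilde\Lambda-(e^{\Psi_{S,K}}\wedge h)\big)^2\le e^{V_S}-e^{V_{S,K}}.
$$

Hence $\log\Lambda_{S,H}-\Psi_{S,K}\to0$ in probability as $n\to\infty$ and then $K\to\infty$.

The approximation does not depend on $H$. Both $\Lambda_{S,H}$ and $\Lambda_S$ have mean one and a mean-one lognormal limit, so they are uniformly integrable. This proves the first assertion.

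Lemma 1 also shows that, under $\mathbb Q$, the $\log\Lambda_S$ are jointly asymptotically normal, with means $-V_S/2$ and covariances $V_{S\cap S'}=\sum_{A\subseteq S\cap S'}\gamma_A$. By Möbius inversion, the $G_A$, including $G_\varnothing$, are asymptotically independent $\mathcal N(-\gamma_A/2,\gamma_A)$. Passing from $\mathbb Q$ to $\mathbb P_0$ multiplies the law by the uniformly integrable density $e^{G_\varnothing}$. This leaves the other limits unchanged. ∎

### A.3 Two lemmas on threshold functions

An *orthant* in $\mathbb R^k$ with corner $x$ is a product whose $i$th factor is $(-\infty,x_i]$, $(-\infty,x_i)$ or $\mathbb R$. These choices form its type $\tau$, and we write $O_\tau(x)$.

Let $\mathcal H$ be a finite family of sets of copies that contains $\varnothing$ and is closed under taking subsets. An *$\mathcal H$-function* has the form

$$
\psi=\prod_{A\in\mathcal H}f_A(D,\pi_A)\cdot\mathbf 1\Big\{\sum_{A\in\mathcal H}T_A(D,\pi_A)\in O_{\tau}(0)\Big\},
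$$

where $0\le f_A\le C$ and the $T_A$ are arbitrary measurable $\mathbb R^k$-valued functions. The functions may change with $n$, but $\mathcal H$, $k$ and $C$ are fixed.

Fix a copy $v$ and hold all other variables fixed. Write

$$
f(\pi_v)=\prod_{A\in\mathcal H:\,v\in A}f_A,\qquad g(\pi_v)=\sum_{A\in\mathcal H:\,v\in A}T_A .
$$

Introduce new copies $u_1,\dots,u_k$ of the same block, and put

$$
h_\tau(\pi_v)=f(\pi_v)\,\mathbf 1\big\{g(\pi_v)\in O_\tau\big(g_1(\pi_{u_1}),\dots,g_k(\pi_{u_k})\big)\big\}. \tag{A.7}
$$

The *link* of $v$ is $\mathcal L=\{A\setminus\{v\}:v\in A\in\mathcal H\}\cup\{\varnothing\}$. The next lemma replaces an arbitrary threshold by the sampled threshold in (A.7). This removes every term $T_A$ that does not involve $v$.

**Lemma 3.** *Let $\mu(\pi_v)\ge0$. Let $\bar\mu\ge0$ and the orthant $O$ not depend on $\pi_v$. For every integer $N\ge1$,*

$$
\big|\mathbb E_v[f\mathbf 1\{g\in O\}(\mu-\bar\mu)]\big|
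\le\frac{C\bar\mu}{\sqrt N}+N^k\sum_\tau\mathbb E_u\big|\mathbb E_v[h_\tau(\mu-\bar\mu)]\big|,
$$

*where $C$ depends only on $k$ and the bound on $f$.*

*Proof.* Let $\nu_1$ and $\nu_0$ be the images under $g$ of the measures with densities $f\mu$ and $f\bar\mu$. Independently for each $i$, sample $N$ values from the law of $g_i(\pi_v)$. These give at most $N^k$ grid orthants of each type.

There are grid orthants $O^-\subseteq O\subseteq O^+$, with $O^-$ possibly empty, such that each point of $O^+\setminus O^-$ has some coordinate $i$ in a specified open interval containing no sampled value of $g_i$. Therefore $|\nu_1(O)-\nu_0(O)|$ is at most $\nu_0(O^+\setminus O^-)$ plus the sum of the discrepancies on all grid orthants.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the largest probability of an unsampled interval has expectation at most $C/\sqrt N$, for every distribution. Averaging over the sampled values proves the claim. ∎

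For a function $\xi(D,\pi_A)$, define its box average by

$$
\square(\xi)=\mathbb E\prod_{e\in\{1,2\}^A}\xi\big(D,(\pi_v^{e_v})_{v\in A}\big),
$$

where $\pi_v^1,\pi_v^2$ are independent duplicates. The next lemma extends the usual box-norm argument (Gowers, 2007) to thresholds of sums.

**Lemma 4.** *Let $D$ be any random element independent of the copies. If $A\notin\mathcal H$, $\xi(D,\pi_A)$ is uniformly bounded and $\square(\xi)\to0$, then $\mathbb E[\psi\xi]\to0$ for every sequence of $\mathcal H$-functions $\psi$.*

*Proof.* Rescale so that $|\xi|\le1$, and induct on $|A|$. If $A=\{v\}$, then $\psi$ does not depend on $\pi_v$, so $|\mathbb E\psi\xi|\le C\,\square(\xi)^{1/2}$.

Otherwise choose $v\in A$ and apply Lemma 3 with $\mu=1+\xi$ and $\bar\mu=1$. Since $N$ is arbitrary, it suffices by Cauchy–Schwarz to show that

$$
\mathbb E\big[h_\tau(\pi_v^1)h_\tau(\pi_v^2)\,\xi(\pi_v^1)\xi(\pi_v^2)\big]\to0 .
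$$

Absorb $\pi_v^1,\pi_v^2$ and the $\pi_{u_i}$ into $D$. The product of the two $h_\tau$ is then an $\mathcal L$-function, and $A\setminus\{v\}\notin\mathcal L$. The box average of $\xi(\pi_v^1)\xi(\pi_v^2)$ over $A\setminus\{v\}$ equals $\square(\xi)$. The induction hypothesis applies. ∎

### A.4 From a few blocks to the full sample

Fix $m$ as in Lemma 2. Choose $j\le d$ blocks, called the *core*. Call $(\mathcal H,S)$ *admissible* if:

- every member of $\mathcal H$ has at most one copy per block, and at most $d-j$ copies outside the core;
- $S$ has at most two copies in each core block, and at most one in each other block.

All members of $\mathcal H$ are then small. Define

$$
w_{\mathcal H,S}=\prod_{A\in\mathcal H:\ \varnothing\ne A\subseteq S}e^{-G_A}.
$$

**Proposition 1.** *Let $(\mathcal H,S)$ be admissible and let $\psi$ be an $\mathcal H$-function. Suppose that, for a fixed $\eta$ and each $A$ in the product above, $f_A$ vanishes whenever $|G_A|>\eta$. Then*

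$$
\int\psi\,w_{\mathcal H,S}\,d\mathbb P_S-z_S\,\mathbb E_0\psi\to0 .
$$

*Proof.* Call $v\in S$ *visible* if it lies outside the core and $\{v\}\in\mathcal H$. We use downward induction on $j$ and, for each $j$, induction on the number of visible copies. There are none when $j=d$.

*Step 1: no visible copies.* Let $S_0$ be the part of $S$ in the core, and let $H=S\setminus S_0$. The bounded function $\psi w_{\mathcal H,S}$ does not depend on $(U,\pi_H)$. Integrate these variables out. Lemma 2(1) and (A.3) allow us to replace $\Lambda_{S_0,H}$ by $\Lambda_{S_0}$. Since $\zeta_A=1$ for $A\in\mathcal H$, this gives

$$
\int\psi w_{\mathcal H,S}\,d\mathbb P_S=\mathbb E_0\Big[\psi\prod_{A\subseteq S_0,\ A\notin\mathcal H}\zeta_Ae^{G_A}\Big]+o(1). \tag{A.8}
$$

The integrand is at most $C\big(\prod_{A\subseteq S_0}\zeta_A\big)\Lambda_{S_0}/\Lambda_\varnothing$. This bound is uniformly integrable, by (A.3) and because the likelihood ratio is uniformly integrable with conditional mean one given the copies. We may therefore replace each factor in (A.8) by

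$$
\xi_A=(\zeta_A\wedge\lambda)(e^{G_A}\wedge\lambda),
$$

with an error that vanishes as $n\to\infty$ and then $\lambda\to\infty$.

Put $c_A=\mathbb E(\zeta_A\wedge\lambda)\cdot\lim_n\mathbb E_0(e^{G_A}\wedge\lambda)$. We claim that $\square(\xi_A-c_A)\to0$. The $2^{|A|}$ duplicates of $A$ are distinct small sets. By Lemma 2(2), applied conditionally on the copies, the claim reduces to

$$
\square\big(\zeta_A\wedge\lambda-\mathbb E(\zeta_A\wedge\lambda)\big)\to0 .
$$

Only a pair of copies of one block needs attention. We use the character argument for quasirandom groups (Gowers, 2008). Let the block have size $n'$, and let $\bar\zeta=\zeta\wedge\lambda-\mathbb E(\zeta\wedge\lambda)$. The box average is the trace of the fourth power of convolution by $\bar\zeta$. It is at most $\lambda^2$ times the squared norm of that operator.

The eigenvalues of the operator are $\mathbb E[\bar\zeta\chi]/\chi(1)$, where $\chi$ ranges over irreducible characters. The trivial character gives zero. For $n'\ge5$, every other character except the sign has $\chi(1)\ge n'-1$. For the sign character, multiply the permutation by a fixed transposition. This reverses the sign and alters only the cycles through two given points. With probability tending to one, those cycles have length at least $\sqrt{n'}$ both before and after, so $\zeta$ changes by a factor $1+o(1)$. The sign coefficient therefore tends to zero, and the claim follows.

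Now replace the $\xi_A$ by the $c_A$ one at a time, in nonincreasing order of $|A|$. When $A$ is treated, no remaining set and no member of $\mathcal H$ contains it. Lemma 4 applies to the family generated by these sets, so each replacement costs $o(1)$. Finally, $\prod_Ac_A-z_S\to0$ as $n\to\infty$ and then $\lambda\to\infty$. This completes Step 1.

*Step 2: removing a visible copy.* Let $v$ be visible. Form $S^*$ from $S$ by replacing $v$ with a new copy of the same block that occurs in no member of $\mathcal H$. Then $z_{S^*}=z_S$, and $S^*$ has fewer visible copies. It suffices to compare the integrals for $S$ and $S^*$.

Write $S^-=S\setminus\{v\}$ and $w_{\mathcal H,S}=w(\pi_v)\,w_{\mathcal H,S^-}$. The difference of the integrals is

$$
\int\Big(w_{\mathcal H,S^-}\prod_{A\not\ni v}f_A\Big)\,\mathbb E_v\big[f\mathbf 1\{g\in O\}(wM_v-\overline M_v)\big]\,d\mathbb P_{S^-},
$$

where $O$ has corner $-\sum_{A\not\ni v}T_A$.

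Let $\chi$ now denote the indicator that $|G_A|\le\eta$ for every nonempty $A\in\mathcal L$ with $A\subseteq S$. The factor in parentheses is at most $C\chi$, and $w_{\mathcal L,S}$ is bounded below where $\chi=1$. Also, $\int\overline M_v\,d\mathbb P_{S^-}=z_S$ is bounded. By Lemma 3 and Cauchy–Schwarz, it is enough to prove, for each type $\tau$, that

$$
\int\chi\,w_{\mathcal L,S}\Big(\mathbb E_v\big[h_\tau(wM_v-\overline M_v)\big]\Big)^2d\mathbb P_{S^-}\to0. \tag{A.9}
$$

The integral includes the copies $u_1,\dots,u_k$.

*Step 3: expanding the square.* Introduce copies $v_1,v_2,v_1',v_2'$ of the block of $v$, and let $S'=S^-\cup\{v_1,v_2\}$. For $e=1,2$, the expectation inside the square equals

$$
\mathbb E_{v_e,v_e'}\Big[M_{v_e}\big\{w(\pi_{v_e})h_\tau(\pi_{v_e})-h_\tau(\pi_{v_e'})\big\}\Big].
$$

For $y=(y_1,y_2)$ with $y_e\in\{v_e,v'_e\}$, put

$$
\psi_y=\chi\,h_\tau(\pi_{y_1})h_\tau(\pi_{y_2}),\qquad 
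\mathcal H_y=\mathcal L\cup\big\{A\cup\{x\}:A\in\mathcal L,\ x\in\{y_1,y_2,u_1,\dots,u_k\}\big\}.
$$

Then $w_{\mathcal H_y,S'}=w_{\mathcal L,S}\prod_{e:\,y_e=v_e}w(\pi_{v_e})$. The integral in (A.9) therefore equals

$$
\sum_y(-1)^{\#\{e:\,y_e=v_e'\}}\int\psi_y\,w_{\mathcal H_y,S'}\,d\mathbb P_{S'} .
$$

Add the block of $v$ to the core. Members of $\mathcal L$ have no copy in that block and at most $d-j-1$ copies outside the enlarged core. Hence $(\mathcal H_y,S')$ is admissible. By (A.7), $\psi_y$ is an $\mathcal H_y$-function with $2k$ coordinates. The factors $\chi$ and $f$ supply the required cutoffs.

By induction, each integral equals $z_{S'}\mathbb E_0\psi_y+o(1)$. The four expectations $\mathbb E_0\psi_y$ are equal, since copies of one block are exchangeable under $\mathbb P_0$. The signed sum tends to zero, proving (A.9). ∎

Since the proposition holds for every sequence of functions, the convergence is uniform over functions with the same $\mathcal H,k,C,\eta$.

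### A.5 Proof of Theorem 1

Rescale the views, and rotate each so that its individual loadings span its last coordinates. Under both hypotheses, these columns have independent, identically distributed rows and are independent of all other columns. After shuffling, they are also independent of $\Pi$. They can therefore be treated as auxiliary randomness. Removing them does not change $c_X,c_Y$, so we may assume that there is no individual structure.

Generate $\Pi=\Pi'\Pi''$, where $\Pi'$ is block diagonal with independent uniform blocks $\pi_1,\dots,\pi_m$, and $\Pi''$ is independent and uniform. Put $D=(X,\Pi'^\top Y)$ and $S=\{1,\dots,m\}$. The null and alternative laws of $(D,\pi_S)$ are those given by $\mathbb P_0$ and $\mathbb P_S$, and $z_S=1$.

Condition on $\Pi''$ and the auxiliary randomness. A monomial of degree at most $d$ in $\Pi$ involves at most $d$ blocks. Thus $\phi_n$ is a signed sum of boundedly many $\mathcal H$-functions, where $\mathcal H=\{A\subseteq S:|A|\le d\}$.

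Put

$$
G=\sum_{1\le|A|\le d}G_A,\qquad \chi_\eta=\prod_{1\le|A|\le d}\mathbf 1\{|G_A|\le\eta\}.
$$

Apply Proposition 1 with an empty core and $f_A=e^{G_A}\mathbf 1\{|G_A|\le\eta\}$ for nonempty $A$. By uniformity, we may then average over the conditioning. This gives

$$
\mathbb E_1[\phi_n\chi_\eta]-\mathbb E_0[\phi_n\chi_\eta e^G]\to0. \tag{A.10}
$$

Taking $\phi_n=1$ and using Lemma 2(2) shows that $\lim_{\eta\to\infty}\lim_n\mathbb E_1\chi_\eta=1$.

Under $\mathbb P_0$, the sum $G$ converges to $Z\sim\mathcal N(-s_m^2/2,s_m^2)$, where $s_m^2=\sum_{1\le|A|\le d}\gamma_A$. For every $\lambda>0$,

$$
\phi_n\chi_\eta e^G\le\lambda\phi_n+(\chi_\eta e^G-\lambda)_+ .
$$

The variable $\chi_\eta e^G$ is bounded. Letting $n\to\infty$ and then $\eta\to\infty$ in (A.10) yields

$$
\limsup_n\mathbb E_1\phi_n\le\lambda\alpha+\mathbb E(e^Z-\lambda)_+ .
$$

With $\log\lambda=s_mz_{1-\alpha}-s_m^2/2$, the right side equals $1-\Phi(z_{1-\alpha}-s_m)$.

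It remains to let $m\to\infty$. Put $V(t)=-\frac{r^2}2\log(1-\kappa t^2)$. By (A.5), for $|A|=j\ge1$ the number $\gamma_A$ is the $j$th forward difference of $V$ at zero with step $1/m$. There are $\binom mj$ such sets, and $V$ is analytic near zero. Hence

$$
s_m^2\to\sum_{j=1}^d\frac{V^{(j)}(0)}{j!}=\Delta_d^2 . \qquad ∎
$$

### A.6 Proofs of Theorems 2–4

*No individual structure.* Given the loadings, the alternative is $\mathbb Q_{\Gamma_I(1,1,1),U}$. We have

$$
B\big(\Gamma_\Pi(x,y,t),\Gamma_{\Pi'}(x',y',t')\big)\to
\begin{pmatrix}axx'&\delta\sqrt{ab}\,tt'\\ \delta\sqrt{ab}\,tt'&byy'\end{pmatrix},
$$

where $\delta=1$ if $\Pi=\Pi'$, and $\delta=0$ if they agree on $o(n)$ subjects.

Let $\gamma_{ijl}$ be the coefficient of $x^iy^jt^l$ in the formal power series

$$
-\frac{r^2}2\log\{(1-ax)(1-by)-abt^2\}.
$$

The part involving $t$ is

$$
\frac{r^2}2\sum_{k\ge1}\frac1k\Big(\frac{abt^2}{(1-ax)(1-by)}\Big)^k. \tag{A.11}
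$$

Polynomial coefficients are linear combinations of finitely many values, so Lemma 1 applies to the $T_{ijl}$. It shows that the $T_{ijl}(I)$ are asymptotically independent $\mathcal N(\gamma_{ijl},\gamma_{ijl})$. Therefore

$$
T_{d,K}(I)\Rightarrow\mathcal N(s^2,s^2),\qquad s^2=\sum_{i,j\le K}\ \sum_{1\le l\le d}\gamma_{ijl}.
$$

For independent uniform $\Pi',\Pi''$, the same lemma shows that $T_{d,K}(\Pi')$ and $T_{d,K}(\Pi'')$ converge to independent $\mathcal N(0,s^2)$ variables. The permutation distribution function at each point thus has a convergent mean and a vanishing variance, as in Hoeffding (1952). The critical value converges in probability to $sz_{1-\alpha}$, and the power tends to

$$
1-\Phi(z_{1-\alpha}-s). \tag{A.12}
$$

For $d=2$ and $K=0$, we have $s^2=r^2ab/2$.

*Bounded individual variance.* A bounded individual variance adds another kind of edge to (A.1), whose column matrix has bounded rank. The order bounds in Lemma 1 and the limiting covariances are unchanged. The leading term of the mean has one column face. It vanishes if that face contains both joint and individual edges, because their loadings are orthogonal. A term with only individual edges stays within one view and does not involve $t$. Hence (A.12) still holds.

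*Individual variance tending to infinity.* Let $P,Q$ project onto the column spaces of $S_{I_X}$ and $L_{I_X}$. The nonzero singular values of $S_{I_X}L_{I_X}^\top$ are $(1+o_P(1))\sigma_{I_X}\sqrt n$, while the rest of $X$ has norm $O_P(\sqrt n)$. Wedin's (1972) theorem bounds the error in singular projections by a constant times the perturbation norm divided by the gap. Thus

$$
\|\widehat P-P\|+\|\widehat Q-Q\|=O_P(1/\sigma_{I_X}),
$$

and $(I-\widehat P)S_{I_X}L_{I_X}^\top(I-\widehat Q)$ has norm $O_P(\sqrt n/\sigma_{I_X})$.

Also, $\|PS_J\|=O_P(1)$ and $QL_{J_X}=0$. It follows that (2) differs from

$$
S_JL_{J_X}^\top+E',\qquad E'=N+(I-P)(E_X-N)(I-Q),
$$

by a matrix of bounded rank and norm $o_P(\sqrt n)$. The matrix $E'$ is standard Gaussian and independent of $S_J$ and of the other view.

Each $C_k(\Gamma)$ is a finite sum of terms equal to $O(n)$ times a product of normalized traces. These are traces of words in the $X_s/\sqrt n$, their transposes and the blocks of $\Gamma$. Indeed, each application of the Laplacian produces a factor $1/n$ and at most one additional trace. All these matrices have norm $O_P(1)$. The perturbation above therefore changes $T_{d,K}(\Pi)$ by $o_P(1)$, uniformly in $\Pi$. The same argument applies to $Y$, so (A.12) holds under Assumption 2.

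*Conclusion.* The coefficients in (A.11) are nonnegative. As $K\to\infty$, the value $s^2$ increases to $\Delta_d^2$ if $a,b<1$. It increases to infinity if $\max(a,b)\ge1$ and $d\ge2$. A diagonal choice of $K_n$ proves Theorems 2 and 3.

If $\max(a,b)<1\le a+b$, then $\Delta_d\to\infty$ as $d\to\infty$. A diagonal choice of $(d_n,K_n)$ gives the consistent test in Theorem 4, and Theorem 1 gives its last assertion. ∎
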